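# How Many Buckets It Takes to Fake a Gaussian Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

How far can a matrix be compressed by a CountSketch, if a Gaussian sketch of the result must still look like a Gaussian sketch of the original? Consider a $d$-dimensional subspace, a CountSketch with $B$ buckets and a Gaussian matrix with $m$ rows. We prove that as $d\to\infty$, uniformly in $m$ and $B$, the worst-case total variation distance is
$$(1+o(1))\left(1-\exp\left(-\frac{d^2}{2B\,(1-d^{-4/m})}\right)\right).$$
We also determine this distance up to absolute constants for all values of the parameters. For small $\delta$, distance $\delta$ takes $\Theta(d^2(1+m/\ln 2d)/\delta)$ buckets. This improves the $O(d^2m/\delta^2)$ bound of Kapralov, Potluru and Woodruff, and shows that their stronger claim of $\tilde O(d^2\sqrt m/\delta)$ is false in general.

For a sum of $s\ge\sqrt m$ independent CountSketches, $O(d(d+m)/\delta)$ buckets suffice. For $m\ge d$ we find the exact exponent of $d$ throughout the transition between the two regimes, which takes place at $s\asymp\sqrt{m/\ln d}$.

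## 1 Introduction

Multiplying an $n\times d$ matrix $A$ by an $m\times n$ Gaussian matrix $\tilde G$ takes $O(m\cdot\mathrm{nnz}(A))$ time by the direct method. A CountSketch $S$ can be applied in $O(\mathrm{nnz}(A))$ time [CW13], but it lacks the rotational symmetry on which many analyses depend.

Kapralov, Potluru and Woodruff [KPW16] proposed the *CountGauss* transform $GS$, where $S$ has $B$ rows and $G$ is an $m\times B$ Gaussian matrix. If $GSA$ is within total variation distance $\delta$ of $\tilde GA$, every guarantee for Gaussian sketches transfers, at a cost of $\delta$ in success probability. They gave a short argument that $B=O(d^2m/\delta^2)$ suffices. Their main theorem asserts that $B=O(d^2\sqrt m\log^4n/\delta)$ suffices. We determine how large $B$ has to be.

### 1.1 Our Results

**The exact number of buckets.** Let $d\to\infty$ with $\delta$ bounded away from $1$. The number of buckets needed to handle every input is
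$$(1+o(1))\,\frac{d^2}{2(1-d^{-4/m})\ln\frac1{1-\delta}}.$$
When $m/\ln d\to\infty$, this is $(1+o(1))\,d^2m/(8\ln d\,\ln\frac1{1-\delta})$. In that range it gains a factor of order $(\ln d)/\delta$ over the first bound of [KPW16], and even the leading constant is optimal.

**A correction.** Our lower bound contradicts the main theorem of [KPW16]. Remark 3 gives a counterexample and identifies the step that fails.

**More nonzeros per column.** With $\sqrt m$ nonzeros per column, $O(d(d+m)/\delta)$ buckets suffice. Up to a constant, this is below even the bound claimed in [KPW16] whenever $m\le d^2$. The same bound holds for the original transform on subspaces whose leverage scores are at most $1/\sqrt m$. For $m\ge d$ we also determine the exponent of $d$ at intermediate sparsity.

## 2 Sharp Guarantees for CountGauss

A CountSketch $S\in\mathbb R^{B\times n}$ has independent columns. Each column is a uniformly random standard basis vector times a uniformly random sign. The matrices $G\in\mathbb R^{m\times B}$ and $\tilde G\in\mathbb R^{m\times n}$ have i.i.d. $N(0,1)$ entries, independent of $S$. For $U\in\mathbb R^{n\times d}$ with orthonormal columns, put
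$$\mathrm{TV}(U)=D_{TV}(GSU,\tilde GU),\qquad \mathcal D(d,m,B)=\sup_{n,U}\mathrm{TV}(U).$$
An upper bound for $U$ applies to every matrix with the same column space. For $d\ge2$ define
$$\theta_*=1-d^{-4/m},\qquad \lambda=\frac{d^2}{2B\theta_*}.$$

**Theorem 1.** *As $d\to\infty$, uniformly over all integers $m,B\ge1$,*
$$\mathcal D(d,m,B)=(1+o(1))(1-e^{-\lambda}).$$

The error is multiplicative, so the theorem is informative however small the distance is. The next version gives up the leading constant. It holds for every $d$, includes the dependence on $n$, and has a much shorter proof.

**Theorem 2.** *There are absolute constants $c,C>0$ such that for all $d,m,B\ge1$ and $n\ge\max\{d,2\}$,*
$$c\Lambda\le\sup_{U\in\mathbb R^{n\times d},\ U^TU=I}\mathrm{TV}(U)\le C\Lambda,\qquad \Lambda=\min\left\{1,\ \frac{n^2}B,\ \frac{d^2}B\Big(1+\frac m{\ln 2d}\Big)\right\}.$$

**Remark 3.** Theorem 1 of [KPW16] asserts that $\mathrm{TV}(U)<\delta$ once $B\ge C'd^2\sqrt m\log^4n/\delta$. Fix $\delta<c$, take $m=n=d^2$, and take the least such $B$. Then $B=O(d^3\log^4d)$, so $\Lambda=1$ for large $d$, and some $U$ has $\mathrm{TV}(U)>\delta$. The proof in [KPW16] treats the rows of $GSU$ as independent samples from a Gaussian mixture. They share the matrix $S$, and are independent only conditionally on it.

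Let $\mathcal D_s(d,m,B)$ be defined like $\mathcal D$, with $S$ replaced by $s^{-1/2}(S_1+\dots+S_s)$ for independent $B\times n$ CountSketches $S_i$. This matrix has at most $s$ nonzeros per column. Put
$$\beta(\nu)=\begin{cases}1+2\nu,&0<\nu\le1/4,\\ 4\sqrt\nu-2\nu,&1/4\le\nu\le1,\\ 2,&1\le\nu\le\infty.\end{cases}$$

**Theorem 4.**

1. *If $s\ge\sqrt m$, then $\mathcal D_s(d,m,B)\le Cd(d+m)/B$ for an absolute constant $C$.*
2. *Let $d\to\infty$ with $m\ge d$ and $m/(4s^2\ln d)\to\nu\in(0,\infty]$, and fix $\epsilon>0$. Then $\mathcal D_s\to0$ if $B\ge m\,d^{\beta(\nu)+\epsilon}$, and $\mathcal D_s\to1$ if $B\le m\,d^{\beta(\nu)-\epsilon}$.*

*Both upper bounds also hold for a single CountSketch, provided all squared row norms of $U$ are at most $1/s$.*

Here is the intuition for Theorem 1. Suppose $U$ has $n$ rows, each of squared norm $d/n$. When two rows collide in a bucket, they create a correlation of about $d/n$ in one of roughly $d^2$ directions. With $m$ samples, this correlation stands out from the noise once $(d/n)^2>\theta_*$. The worst input therefore has $n^2\approx d^2/\theta_*$, and then the expected number of collisions is about $\lambda$.

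The difficulty is to show that no other input does worse, even though $n$ is unbounded and buckets may be crowded. We hash the rows one at a time in random order, and whiten the covariance after each step. Steps above the threshold occur at total rate at most about $\lambda$. For the other steps, we average over both the next row and its bucket, which hides the change among about $d^2$ directions.

## 3 Other Related Work

The description of $GSU$ as a Gaussian mixture, and the idea of exploiting cancellation in that mixture, are from [KPW16]. Li and Woodruff [LW21] prove a bound of $O(\sqrt{md/B})$ when $S$ is itself a dense Gaussian matrix. Dereziński [Der23] compares sparse sketches with sub-Gaussian designs in total variation.

The second moments in Claim 5 are standard in the theory of subspace embeddings [NN13]. Li and Liu [LL22] used collisions in a replicated identity matrix to prove embedding lower bounds, and our hard inputs adapt theirs. Viewing a sum of CountSketches as one CountSketch on a stacked input is an idea from [CFS21]. For subspace embeddings of constant distortion, logarithmic sparsity already gives $O(d)$ rows [Hei26], in contrast with Theorem 4.

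Second moment and truncation arguments for Gaussian mixtures are standard in detection theory [Ing97, CM13]. The quantity $\sqrt{\theta_*}$ is the asymptotic size of the largest sample correlation among $d$ independent variables [CJ12]. The function $\beta$ is a reparametrization of the Ingster–Donoho–Jin boundary [Ing97, DJ04]. The test in Section 5.2 is a one-threshold form of higher criticism for pairwise correlations [DJ15]. Our hashing process is a Lindeberg-type replacement argument, and Lemma 13 follows the pattern of Stein's complex interpolation.

## 4 Proof of Theorem 1

We write $|v|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The letters $c,C$ denote positive constants, which are absolute unless subscripted. The rows of $U$ are $u_1,\dots,u_n\in\mathbb R^d$. Zero rows can be added or deleted without changing $\mathrm{TV}(U)$.

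Let $P_M$ be the law of an $m\times d$ matrix $Y$ with i.i.d. $N(0,M)$ rows, and let $P=P_I$. The norms $\|f\|_1$ and $\|f\|_2$ are taken with respect to $P$. The matrix $\tilde GU$ has law $P$, and $GSU$ has law $\mathbf E P_M$ with $M=U^TS^TSU$. For symmetric $D$ with $\|D\|<1$, define
$$L_D(Y)=\frac{dP_{I+D}}{dP}(Y)=\det(I+D)^{-m/2}\exp\big(\tfrac12\operatorname{tr}(YD(I+D)^{-1}Y^T)\big).\tag{1}$$
Apart from zeros, $uw^T+wu^T$ has the eigenvalues $\langle u,w\rangle\pm|u||w|$. Expanding the square gives
$$(uw^T+wu^T)^2\preceq2(|w|^2uu^T+|u|^2ww^T).\tag{2}$$

The following three claims are proved in Appendix A.1.

**Claim 5.** *Apply a CountSketch to vectors $v_a\in\mathbb R^d$ with $\sum_a v_av_a^T=V$. Let $w_r$ be the signed sum in bucket $r$, and let $M=\sum_rw_rw_r^T$. Then $\mathbf EM=V$, and $\operatorname{Var}\operatorname{tr}(HM)\le\frac2B\operatorname{tr}(HVHV)$ for symmetric $H$. If $V=I$, then $\mathbf E(M-I)^2\preceq\frac{2d}BI$.*

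**Claim 6.** *Let $D,D'$ be symmetric with norms less than $1$.*

1. *$\mathbf E_P[L_DL_{D'}]=\det(I-DD')^{-m/2}$.*
2. *Under $P_{I+D}$, the variable $\ln L_D$ has mean $\mathrm{KL}(D)=\frac m2(\operatorname{tr}D-\ln\det(I+D))$ and variance $\frac m2\|D\|_F^2$.*
3. *If the eigenvalues of $D$ are $t_1,-t_2,0,\dots,0$ with $t_1,t_2\in[a,b]\subset[0,1)$, then $-\frac m2\ln(1-a^2)\le\mathrm{KL}(D)\le-\frac m2\ln(1-b^2)$.*

**Claim 7.** *Let $U_k\in\mathbb R^{kd\times d}$ consist of $k$ stacked copies of $I_d/\sqrt k$. Then*
$$\mathrm{TV}(U_k)\ge\Pr[M\ne I]\Big(1-\frac{32k^2}m-2d^2e^{-cm/k^2}\Big),\qquad \Pr[M\ne I]\ge\tfrac14\big(1-e^{-kd(kd-1)/(2B)}\big).$$

We begin with the simpler theorem.

**Proof of Theorem 2.** *Upper bound.* If no two rows collide then $M=I$, so $\mathrm{TV}(U)\le n^2/B$.

For the main bound, put $\Delta=M-I$, $\theta=\min\{1/4,\ln(2d)/(2m)\}$ and $\Lambda'=d^2/(B\theta)$. It suffices to prove $\mathrm{TV}(U)\le C\Lambda'$. Let $\bar\Delta=\Delta\mathbf 1\{\|\Delta\|_F^2\le\theta\}$. Claim 5 and Markov's inequality give $\pi:=\Pr[\bar\Delta\ne\Delta]\le2\Lambda'$.

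Let $\bar\Delta'$ be an independent copy of $\bar\Delta$. By Claim 6,
$$\chi^2:=\|\mathbf EL_{\bar\Delta}-1\|_2^2=\mathbf E\det(I-\bar\Delta\bar\Delta')^{-m/2}-1=\mathbf Ee^{Z_1+Z_2}-1.$$
Here $Z_1=\frac m2\operatorname{tr}(\bar\Delta\bar\Delta')$, and the series for $\ln\det$ gives $|Z_2|\le\frac m2\|\bar\Delta\bar\Delta'\|_F^2$. Since $|Z_1|+|Z_2|\le m\theta\le\frac12\ln2d$,
$$\chi^2\le\mathbf EZ_1+\sqrt{2d}\,(\mathbf EZ_1^2+\mathbf E|Z_2|).$$

For symmetric $H$ with $\|H\|_F=1$, Cauchy–Schwarz and Claim 5 give
$$|\mathbf E\operatorname{tr}(H\bar\Delta)|=|\mathbf E[\operatorname{tr}(H\Delta)\mathbf 1\{\bar\Delta\ne\Delta\}]|\le\sqrt{2\pi/B}.$$
Hence $\mathbf EZ_1=\frac m2\|\mathbf E\bar\Delta\|_F^2\le m\pi/B$. Claim 5 also gives
$$\mathbf EZ_1^2\le\frac{m^2d^2}{B^2},\qquad \mathbf E|Z_2|\le\frac m2\operatorname{tr}\big((\mathbf E\Delta^2)^2\big)\le\frac{2md^3}{B^2}.$$
Using $m/B\le\Lambda'\ln(2d)/(2d^2)$, we obtain
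$$\chi^2\le2\Lambda'm/B+3\sqrt{2d}\,d^3(m/B)^2\le C\Lambda'^2.$$
Thus $\mathrm{TV}(U)\le\pi+\chi/2\le C\Lambda'$.

*Lower bound.* Let $k=\min\{\lfloor n/d\rfloor,\lfloor c_0\sqrt{m/\ln2d}\rfloor\}$ for a small absolute constant $c_0$. If $k\ge2$, Claim 7 gives $\mathrm{TV}(U_k)\ge c\min\{1,k^2d^2/B\}\ge c'\Lambda$.

If $k\le1$, then $\Lambda\le C\min\{1,d^2/B\}$. For $d\ge2$ take $U=I_d$. A collision makes two columns of $GSU$ equal up to sign, which has probability zero under $P$. Therefore
$$\mathrm{TV}(I_d)\ge1-e^{-d(d-1)/(2B)}.\tag{3}$$
For $d=1$ take $U=(1,1)^T/\sqrt2$. Then $GSU=0$ with probability $1/(2B)$. ∎

To obtain the leading constant we examine collisions individually.

**The hashing process.** Assume all $u_a\neq0$. A state consists of a set of *waiting* rows and bucket sums $w_1,\dots,w_B$. Its covariance is
$$M=\sum_{a\text{ waiting}}u_au_a^T+\sum_rw_rw_r^T.$$
Initially all rows are waiting and $M=I$. A *move* $j=(a,r)$ with sign $\sigma$ takes a waiting row $a$ and adds $\sigma u_a$ to $w_r$. In the *full process*, each signed move occurs at rate $1/(2B)$. Each row is then placed at rate one, and the final covariance is distributed as $U^TS^TSU$.

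In a state with $M\succ0$, put $\tilde u_a=M^{-1/2}u_a$ and $\tilde w_r=M^{-1/2}w_r$, and define
$$R=\sum_{a\text{ waiting}}\tilde u_a\tilde u_a^T,\qquad W=\sum_r\tilde w_r\tilde w_r^T=I-R,\qquad x=\operatorname{tr}R.$$
For a move $j=(a,r)$ define
$$D_j=\tilde u_a\tilde w_r^T+\tilde w_r\tilde u_a^T,\qquad h_j=\tfrac m2\|D_j\|_F^2=m\big(|\tilde u_a|^2|\tilde w_r|^2+\langle\tilde u_a,\tilde w_r\rangle^2\big).$$
The move changes $M$ to $M^{1/2}(I+\sigma D_j)M^{1/2}$. Summing over all available moves, and using (2),
$$\sum_j|\tilde u_a|^2|\tilde w_r|^2=x(d-x),\quad \sum_j\langle\tilde u_a,\tilde w_r\rangle^2\le x,\quad \sum_j\|D_j\|_F^2\le4xd,\quad\sum_jD_j^2\preceq2dI.\tag{4}$$
Finally, let $f_j=\frac12(L_{D_j}+L_{-D_j})-1$. If one of $I\pm D_j$ is singular, we read $f_j$ as the signed measure $\frac12(P_{I+D_j}+P_{I-D_j})-P$ and $\|\cdot\|_1$ as the variation norm. In all cases $\|f_j\|_1\le2$.

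**Lemma 8.** *Restrict the process by allowing, in each state, only a set $J$ of moves, each with both signs. Suppose $M\succ0$ whenever $J\ne\emptyset$. Then the final covariance $M_\infty$ satisfies*
$$D_{TV}(\mathbf EP_{M_\infty},P)\le\frac1{2B}\,\mathbf E\int_0^\infty\Big\|\sum_{j\in J_t}f_j\Big\|_1dt.$$

*Proof.* Fix an event $F$, and apply Dynkin's formula for this finite Markov chain to the function $P_M(F)$ of the state. The generator applied to this function equals $B^{-1}\int_{FM^{-1/2}}\sum_{j\in J}f_j\,dP$. Each $f_j$ has total mass zero, so this is at most $\|\sum_Jf_j\|_1/(2B)$ in absolute value. ∎

For the rest of this section fix $\epsilon\in(0,1/4)$ and put $\theta=(1-\epsilon)\theta_*$. The notation $o(1)$ refers to $d\to\infty$ with $\epsilon$ fixed, uniformly in all other parameters. Note that
$$-\tfrac m2\ln(1-\theta_*)=2\ln d,\qquad m\theta_*\le4\ln d.\tag{5}$$
Call a move *light* if $\|D_j\|^2\le\theta$, and *heavy* otherwise. The *light process* allows only light moves, so its covariance stays positive definite. The next lemma, which is the center of the proof, says that light moves nearly cancel.

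**Lemma 9.** *In every state with $M\succ0$, $\ \|\sum_{j\text{ light}}f_j\|_1\le o(1)\,d^{3/2}\sqrt x/\theta$.*

**Lemma 10.** *Suppose $\lambda\le1/\epsilon$ and $d$ is large. Then the light process places every row. Moreover, let $\phi$ be concave and nondecreasing on $[0,d]$ and differentiable on $(0,d]$, with $\phi(0)=0$. Integrating over the lifetime of the light process,*
$$\mathbf E\int x_t\,\phi'(x_t)\,dt\le(1+o(1))\phi(d).$$

**Lemma 11.** *If $\theta_*<1-2\epsilon$ and $\lambda\le2/\epsilon$, then $\mathcal D\ge(1-\epsilon-o(1))(1-e^{-\lambda})$.*

**Proof of Theorem 1.** We show that $\mathcal D/(1-e^{-\lambda})=1+O(\epsilon)+o(1)$, which suffices since $\epsilon$ is arbitrary. By concavity, $1-e^{-b\lambda}$ lies between $1-e^{-\lambda}$ and $b(1-e^{-\lambda})$ for every $b>0$. Also $\lambda\le(1+\lambda)(1-e^{-\lambda})$.

*Upper bound.* If $\lambda>1/\epsilon$, use $\mathcal D\le1$. Otherwise run the light process, and let $H_t$ be the number of heavy moves at time $t$ divided by $B$. By (4) and Cauchy–Schwarz,
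$$\theta BH_t\le\sum_j\|D_j\|^2\le\sum_j\Big(|\tilde u_a|^2|\tilde w_r|^2+3|\tilde u_a||\tilde w_r||\langle\tilde u_a,\tilde w_r\rangle|\Big)\le x(d-x)+3x\sqrt d.$$
Lemma 10 with $\phi(x)=(d+3\sqrt d)x-x^2/2$ gives $\mathbf E\int H_t\,dt\le(1+o(1))\lambda/(1-\epsilon)$.

Couple the full process with the light process until its first heavy move. Given the light path, no heavy move occurs with probability $\exp(-\int H_t\,dt)$. By Jensen's inequality, the two processes differ with probability at most
$$1-\exp\big(-(1+o(1))\lambda/(1-\epsilon)\big).$$
Next apply Lemmas 8 and 9, and Lemma 10 with $\phi(x)=\sqrt x$. They show that the mixture produced by the light process is within $o(1)\,d^2/(\theta B)=o(\lambda)$ of $P$. Adding the two errors gives the upper bound.

*Lower bound.* If $\theta_*\ge1-2\epsilon$, then (3) gives $\mathcal D\ge1-e^{-(1-1/d)\theta_*\lambda}$, which suffices. If $\theta_*<1-2\epsilon$ and $\lambda\le2/\epsilon$, use Lemma 11.

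It remains to treat $\lambda>2/\epsilon$. Write $\lambda=\lambda(m)$. This function is increasing and satisfies $\lambda(m+1)\le\lambda(2m)\le2\lambda(m)$. Hence either $\lambda(1)>2/\epsilon$, or some $m'<m$ has $1/\epsilon<\lambda(m')\le2/\epsilon$. In the first case set $m'=1$, for which $\theta_*=1-d^{-4}$. In both cases the preceding paragraph gives $\mathcal D(d,m',B)\ge1-O(\epsilon)-o(1)$. Deleting rows of the output cannot increase total variation, so the same bound holds for $m$. ∎

**Organization.** Section 4.1 bounds the correlation between different moves. Sections 4.2, 4.3 and 4.4 prove Lemmas 9, 10 and 11.

### 4.1 Overlaps between moves

For moves $j=(a,r)$ and $j'=(a',r')$, put
$$\alpha_1=\langle\tilde u_a,\tilde u_{a'}\rangle\langle\tilde w_r,\tilde w_{r'}\rangle,\qquad\alpha_2=\langle\tilde u_a,\tilde w_{r'}\rangle\langle\tilde w_r,\tilde u_{a'}\rangle,\qquad\omega_{jj'}=2(|\alpha_1|+|\alpha_2|).$$
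The matrix $D_jD_{j'}$ has rank at most two. A $2\times2$ computation shows that its two possibly nonzero eigenvalues have sum $2(\alpha_1+\alpha_2)$ and product $(\alpha_1-\alpha_2)^2$. They are therefore $\mu_\pm=(\sqrt{\alpha_1}\pm\sqrt{\alpha_2})^2$, with complex square roots allowed. We get
$$|\mu_+|+|\mu_-|=\omega_{jj'}\le\|D_j\|_F\|D_{j'}\|_F,\qquad\sum_{j'}\omega_{jj'}^2\le16|\tilde u_a|^2|\tilde w_r|^2.\tag{6}$$
The first inequality holds because the sum of the moduli of the eigenvalues is at most the trace norm. The second follows from $\omega_{jj'}^2\le8(\alpha_1^2+\alpha_2^2)$ and $R,W\preceq I$.

Section 5 needs complex multiples of $D_j$, so we allow them here. Formula (1) defines $L_{zD}$ for complex $z$ whenever all eigenvalues of $I+zD$ have positive real part, with the principal branch used for each eigenvalue. Put $f_j(z)=\frac12(L_{zD_j}+L_{-zD_j})-1$.

**Lemma 12.** *Suppose $|z|^2\|D_j\|_F^2\le\gamma\le1/2$ for all $j\in J$. Then for all complex coefficients $b_j$,*
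$$\Big\|\sum_{j\in J}b_jf_j(z)\Big\|_2^2\le32m|z|^4\sum_{j\in J}|b_j|^2h_j\,e^{(1+\gamma)|z|^2h_j}.$$
*Also $\|f_j(z)\|_2^2\le8|z|^4h_j^2e^{(1+\gamma)|z|^2h_j}$ for each $j\in J$.*

*Proof.* For $|\zeta|<1$ we have $\operatorname{Re}\frac1{1+\zeta}>\frac12$. Hence $\mathbf E_P[L_{zD}L_{z'D'}]$ converges and is analytic in the region $|z|\|D\|<1$, $|z'|\|D'\|<1$. Claim 6(1) therefore extends to this region. Writing $t=|z|^2$,
$$\mathbf E_P\big[f_j(z)\overline{f_{j'}(z)}\big]=\tfrac12(F(t)+F(-t))-1,\qquad F(t)=\exp\Big(\frac m2\sum_{i\ge1}\frac{t^i(\mu_+^i+\mu_-^i)}i\Big).$$
The coefficients of $F$ are dominated by those of $(1-t\omega)^{-m/2}$, where $\omega=\omega_{jj'}$. By (6), $t\omega\le\gamma$ and $m\omega\le h_j+h_{j'}$. Taylor's theorem bounds the modulus of the expectation by
$$\frac{m(m+2)}8t^2\omega^2(1-t\omega)^{-m/2-2}\le2m^2t^2\omega^2e_je_{j'},\qquad e_j=e^{(1+\gamma)th_j/2}.$$
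Taking $j=j'$ gives the second assertion. For the first, sum over $j$ and $j'$, using $2|b_jb_{j'}|e_je_{j'}\le|b_j|^2e_j^2+|b_{j'}|^2e_{j'}^2$ and $\sum_{j'}\omega_{jj'}^2\le16h_j/m$. ∎

### 4.2 Proof of Lemma 9

Let $J_0$ be the set of moves with $\|D_j\|_F^2\le\theta/16$, and let $J_1$ consist of the other light moves. By (5), $h_j\le\frac18\ln d$ on $J_0$. Lemma 12 and (4) give
$$\Big\|\sum_{J_0}f_j\Big\|_1\le8m\sqrt{xd}\;d^{1/8}\le32(\ln d)\,d^{5/8}\sqrt x/\theta,$$
which is small enough.

By (4), $N:=|J_1|\le64xd/\theta$. Consider the $2N$ likelihood ratios $L_D$ with $D=\pm D_j$ and $j\in J_1$. By Claim 6, convexity and (5), under $P_{I+D}$ the variable $\ln L_D$ has variance at most $m\theta\le4\ln d$ and mean at most
$$-\tfrac m2\ln(1-\theta)\le(2-2\epsilon)\ln d.$$
Set $T=d^{2-\epsilon}$, $\zeta=4/(\epsilon^2\ln d)$ and $L'_D=L_D\mathbf 1\{L_D\le T\}$. Chebyshev's inequality gives $\mathbf E_PL'_D\ge1-\zeta$.

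Let $\Phi$ be the sum of the $2N$ truncated ratios. We bound $\mathbf E_P\Phi^2$ by separating two kinds of pairs $(j,j')$.

- If $m\omega_{jj'}\le\zeta$, then Claim 6(1) and (6) give $\mathbf E_P[L'_{\pm D_j}L'_{\pm D_{j'}}]\le(1-\omega_{jj'})^{-m/2}\le1+2\zeta$ for large $d$.
- By (4) and (6), at most $16m^2xd/\zeta^2$ pairs remain. For these the expectation is at most $T$.

Since $\mathbf E_P\Phi\ge2N(1-\zeta)$, it follows that
$$\mathbf E_P(\Phi-2N)^2\le16N^2\zeta+64Tm^2xd/\zeta^2.$$
Restoring the truncated parts and using $x\le d$,
$$\Big\|\sum_{J_1}f_j\Big\|_1\le N\zeta+2N\sqrt\zeta+\frac{4m\sqrt{Txd}}\zeta\le C\Big(\sqrt\zeta+\frac{d^{-\epsilon/2}\ln d}\zeta\Big)\frac{d^{3/2}\sqrt x}\theta.$$
The factor in parentheses tends to zero. ∎

### 4.3 Proof of Lemma 10

Put $\gamma=4d/(\theta B)+2d/(\epsilon B)$. Since $\lambda\le1/\epsilon$, we have $\gamma=O_\epsilon(1/d)$. Because $\|D_j\|^2\le4|\tilde w_r|^2$ and $\operatorname{tr}W\le d$, each waiting row has at most $4d/\theta<B$ heavy moves. So every row is eventually placed.

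After a light move $j=(a,r)$ with sign $\sigma$, the new value of $x$ is $\operatorname{tr}\big((I+\sigma D_j)^{-1}(R-\tilde u_a\tilde u_a^T)\big)$. The average of $(I+\sigma D_j)^{-1}$ over $\sigma$ is $(I-D_j^2)^{-1}\preceq I+D_j^2/\epsilon$. Since $0\preceq R-\tilde u_a\tilde u_a^T\preceq R$, the average change in $x$ is at most $-|\tilde u_a|^2+\operatorname{tr}(D_j^2R)/\epsilon$.

Let $\mathcal L$ be the generator of the light process. Summing over light moves and using (4),
$$\mathcal Lx\le-\Big(1-\frac{4d}{\theta B}\Big)x+\frac{2d}{\epsilon B}x=-(1-\gamma)x.$$
Concavity and monotonicity give $\mathcal L\phi(x)\le-(1-\gamma)x\phi'(x)$. The process starts at $x=d$ and ends at $x=0$, so Dynkin's formula proves the lemma. ∎

### 4.4 Proof of Lemma 11

*The input.* Put $\ell_0=\sqrt{(1+\epsilon)\theta_*}<\sqrt{1-\epsilon}$, $k=\lfloor1/\ell_0\rfloor$ and $n_0=\lfloor d/(k\ell_0)\rfloor\in[d,2d]$. By the Schur–Horn theorem, some rank-$d$ orthogonal projection on $\mathbb R^{n_0}$ has constant diagonal. So there is an $n_0\times d$ matrix with orthonormal columns and equal row norms. Let $U$ consist of $k$ stacked copies of it, divided by $\sqrt k$. Then $U$ has $n=kn_0$ rows, each of squared norm $\ell=d/n=(1+o(1))\ell_0$, and
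$$\binom n2\Big/B=(1+o(1))\frac\lambda{1+\epsilon}.$$

Call a pair of rows *good* if $|\langle u_a,u_b\rangle|\le\ell d^{-1/4}$. Since $\sum_{a,b}\langle u_a,u_b\rangle^2=d$, at most $n^2/\sqrt d$ pairs are not good. For a good pair let $D=\pm(u_au_b^T+u_bu_a^T)$. Its nonzero eigenvalues are $(1+o(1))\ell_0$ and $-(1+o(1))\ell_0$. For large $d$ we thus have $\|D\|^2\le1-\epsilon/2$. Claim 6(3), convexity and (5) give
$$\mathrm{KL}(D)\ge-\tfrac m2\ln\big(1-(1+\epsilon/2)\theta_*\big)\ge(2+\epsilon)\ln d.$$

*The test.* Reject $Y$ if $L_D(Y)>d^{2+\epsilon/2}$ for one of these matrices $D$. At most $n_0^2\le4d^2$ of them are distinct. By Markov's inequality, the rejection probability under $P$ is $\pi_0\le4d^{-\epsilon/2}$.

*Its power.* Let $Y=GSU$, and condition on a given good pair colliding with a given relative sign. Let $D$ be the corresponding matrix. The conditional sketch is a CountSketch of $n-1$ vectors with $V=I+D$. Put $K=D(I+D)^{-1}$. By (1) and Claim 5, $\ln L_D(Y)$ has conditional mean $\mathrm{KL}(D)$ and conditional variance
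$$\frac{m^2}4\operatorname{Var}\operatorname{tr}(KM)+\frac m2\mathbf E\operatorname{tr}(KMKM).$$

The first term is at most $m^2\|D\|_F^2/(2B)=O(\lambda m^2\theta_*^2/d^2)=o(1)$. For the second, let $\Pi$ be the projection onto the two-dimensional range of $K$. Then $\operatorname{tr}(KMKM)\le\|K\|^2(\operatorname{tr}\Pi M)^2$. We have $\|K\|\le8\ell/\epsilon$, and Claim 5 gives $\mathbf E(\operatorname{tr}\Pi M)^2\le32$. So the second term is $O_\epsilon(m\theta_*)=O_\epsilon(\ln d)$. By Chebyshev's inequality, the conditional probability of not rejecting is $O_\epsilon(1/\ln d)$.

Let $\mathcal C$ be the event that some pair collides. A union bound over all pairs, good or not, gives $\Pr[\mathcal C\text{ and no rejection}]=o(n^2/B)=o(\lambda)$. Given the complement of $\mathcal C$, the law of $Y$ is exactly $P$. Hence
$$\mathrm{TV}(U)\ge(1-\pi_0)\Pr[\mathcal C]-o(\lambda).$$
Since $\Pr[\mathcal C]\ge1-e^{-\binom n2/B}$ and $\lambda\le2/\epsilon$, the lemma follows. ∎

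## 5 Proof of Theorem 4

The matrix $[S_1\ \cdots\ S_s]$ is a CountSketch. Applying it to $s$ stacked copies of $U/\sqrt s$ gives $s^{-1/2}(S_1+\dots+S_s)U$. The stacked input has orthonormal columns and squared row norms at most $1/s$. So it suffices to prove the upper bounds for one CountSketch, under the assumption $|u_a|^2\le1/s$.

### 5.1 Upper bounds

Fix $p\in(1,2]$ and $\eta\in(0,1/100]$. We need a quantitative counterpart of Lemma 9, whose proof is in Appendix A.2.

**Lemma 13.** *Let $J$ be a set of moves with $\|D_j\|_F\le\eta$, and put*
$$Q=\frac1m\sum_{j\in J}h_j\exp\big((1+5\eta)p(p-1)h_j/2\big).$$
*Then $\|f_j\|_1\le Ch_j$ for each $j\in J$. If $p=2$, then $\|\sum_Jf_j\|_1\le Cm\sqrt Q$. If $p<2$, then for every $T\ge e$,*
$$\Big\|\sum_Jf_j\Big\|_1\le C_{p,\eta}\,m\big(T^{1-p+\eta}Q+T^{1-p/2}\sqrt Q\big).$$

Suppose $|u_a|^2\le\kappa$ for all $a$. Define
$$q=(1+10\eta)p(p-1)m\kappa^2/2,\qquad Q_0=d^2e^{(1+\eta)q},$$
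and assume for now that
$$B\kappa\ge de^q.\tag{7}$$

Run the full process, and stop it when $\|M-I\|_F>\eta$. The covariance is a martingale. By Doob's inequality and Claim 5, stopping occurs with probability at most $2d^2/(\eta^2B)$. We apply Lemma 8 to the stopped process.

Before stopping, whitening multiplies squared norms by at most $1/(1-\eta)$. We use this to bound the integrand in terms of unwhitened vectors, and then take expectations in the full process. There, at time $t$, rows are independent. Each is waiting with probability $e^{-t}$, and lies in any given bucket with probability at most $1/B$. In particular, $\mathbf E[x_t\mathbf 1\{\text{not stopped}\}]\le2de^{-t}$.

Let $X_r$ be the sum of $|u_b|^2$ over the rows $b$ in bucket $r$, and let $Z_r=|w_r|^2-X_r$. Given the set of rows in the bucket, $Z_r$ has mean zero and second moment $2\sum_{b\ne b'}\langle u_b,u_{b'}\rangle^2$, the sum being over those rows. Since $d/B\le\kappa$,
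$$\mathbf EZ_r^2\le2d/B^2,\qquad\mathbf EX_rZ_r^2\le6\kappa d/B^2.$$
Together with (7), these give
$$\mathbf E\big[|w_r|^2\mathbf 1\{Z_r>\eta\kappa\}\big]\le\frac{\mathbf EX_rZ_r^2}{(\eta\kappa)^2}+\frac{\mathbf EZ_r^2}{\eta\kappa}\le\frac8{\eta^2B}.\tag{8}$$
Next, independence and the inequality $e^{q|u_b|^2/\kappa}-1\le e^q|u_b|^2/\kappa$ give
$$\mathbf E\big[|w_r|^2e^{qX_r/\kappa}\big]=\mathbf E\big[X_re^{qX_r/\kappa}\big]\le\frac{de^q}B\exp\Big(\frac{de^q}{B\kappa}\Big)\le\frac{3de^q}B.\tag{9}$$
Both bounds also hold conditionally on a given row being waiting.

Assign each move $j=(a,r)$ to the first of the following classes that applies. For each class we bound the expected $L^1$ norm of $\sum f_j$ at time $t$.

1. *$\|D_j\|_F>\eta$.* By (4) there are at most $4xd/\eta^2$ such moves. They contribute at most $C_\eta d^2e^{-t}$.
2. *$\langle\tilde u_a,\tilde w_r\rangle^2>\eta|\tilde u_a|^2|\tilde w_r|^2$.* By (4), $\sum h_j\le2mx/\eta$ over this class. It contributes at most $C_\eta mde^{-t}$.
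3. *$Z_r>\eta\kappa$.* We have $h_j\le3m|u_a|^2|w_r|^2$. By (8), this class contributes at most $C_\eta mde^{-t}$.
4. *All other moves.* Here $h_j\le(1+4\eta)m|u_a|^2|w_r|^2\le(1+4\eta)m\kappa(X_r+\eta\kappa)$.

For the fourth class,
$$Q\le2\sum_{a\text{ waiting}}|u_a|^2\sum_r|w_r|^2e^{q(X_r/\kappa+\eta)}.$$
By (9), the expectation of the right side is at most $6Q_0e^{-t}$. Apply Lemma 13, with $T=Q_0^{1/p}$ if $p<2$, and integrate over $t$. Under (7) we obtain
$$\mathrm{TV}(U)\le\frac{C_{p,\eta}}B\cdot\begin{cases}d^2+md+mQ_0^{1/2},&p=2,\\ d^2+md+mQ_0^{(1+\eta)/p},&p<2\text{ and }d\ge3.\end{cases}\tag{10}$$

For part 1, take $\kappa=m^{-1/2}$, $p=2$ and $\eta=1/100$, so that $q=1.1$. We may assume $B\ge4md$, since otherwise the claim is trivial. Then (7) holds, and (10) proves part 1.

For the upper bound in part 2, Theorem 2 handles $\nu\ge1$. For $\nu<1$, take $\kappa=1/s$ and $p=\min\{2,\nu^{-1/2}\}$. Then
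$$e^q=d^{2\nu p(p-1)+O(\eta)+o(1)},\qquad Q_0^{1/p}=d^{2/p+2\nu(p-1)+O(\eta)+o(1)}=d^{\beta(\nu)+O(\eta)+o(1)}.$$
Suppose $B\ge md^{\beta(\nu)+\epsilon}$. For large $d$ we have $m\kappa\ge\sqrt m\ge\sqrt d$, so $B\kappa/d\ge d^{\beta(\nu)-1/2+\epsilon}$.

We also have $2\nu p(p-1)\le\beta(\nu)-\frac12$. For $\nu\le\frac14$ this reads $4\nu\le\frac12+2\nu$. For $\nu\ge\frac14$ the left side is $2(1-\sqrt\nu)\le1$, and the right side is at least $1$. Thus (7) holds when $\eta$ is small in terms of $\epsilon$, and the bound (10) tends to zero. ∎

### 5.2 Lower bound

*Reduction.* If $\nu<\infty$, let $k=s$. If $\nu=\infty$, let $k$ be the largest multiple of $s$ not exceeding $\sqrt{m/(4\ln d)}$. The input $U_{k/s}$ shows that $\mathcal D_s\ge\mathrm{TV}(U_k)$. Replace $\nu$ by $\min\{\nu,1\}$, which leaves $\beta(\nu)$ unchanged. Then
$$k\to\infty,\qquad m\ge d,\qquad m/k^2\ge(4\nu-o(1))\ln d.\tag{11}$$
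We may assume $\epsilon<\beta(\nu)-1$. Put $\beta'=\beta(\nu)-\epsilon/2\in(1,2)$ and $\rho=k^2/B$. Since $m/k^2=O(\ln d)$, we have $\rho\ge d^{-\beta'}$ for large $d$. By passing to subsequences, we may assume that either $\rho$ is bounded away from zero or $\rho\to0$.

In the first case keep only $d_0$ columns, where $d_0$ is fixed. The diagonal entries of $M$ are independent. By Claim 7 for a single column, each differs from $1$ with probability at least some $c_1>0$. Claim 7 then gives $\liminf\mathrm{TV}(U_k)\ge1-(1-c_1)^{d_0}$. Letting $d_0\to\infty$ settles this case.

In the second case keep $\lfloor\rho^{-1/\beta'}\rfloor\le d$ columns, and rename this number $d$. Then $d\to\infty$, (11) still holds, and $\rho=(1+o(1))d^{-\beta'}$.

*The collision graph.* Let block $i$ consist of the $k$ rows of $U_k$ supported on column $i$. Join two blocks if they share a bucket. With probability $1-o(1)$, the following three properties hold.

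(a) *Every component has at most $K$ vertices,* where $K$ is a fixed integer greater than $1/(\beta'-1)$. Indeed, a given tree with $K$ edges is present with probability at most $\rho^K$, and $d^{K+1}\rho^K\to0$.

(b) *No column of $SU_k$ is zero.* A zero column requires at least two colliding pairs within a block, and $d\rho^2\to0$.

(c) *At least $d^{2-\beta'}/4$ components consist of two blocks with exactly one colliding pair among their $2k$ rows.* Collision indicators are pairwise independent, so the number of colliding pairs concentrates around $(\frac12+o(1))d^{2-\beta'}$. A fraction at most $1/d$ of all pairs lie within a block. Given that a pair collides, the expected number of other colliding pairs meeting its blocks is at most $2d\rho=o(1)$. Markov's inequality now gives (c).

*The test.* Let $y_1,\dots,y_d$ be the columns of $Y$, and put $\tau=\min\{4\nu,1\}$. Let $N$ count the pairs $i<j$ with
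$$|\langle y_i,y_j\rangle|>2\sqrt{\tau\ln d/m}\;|y_i||y_j|.\tag{12}$$
Let $\pi$ be the probability of (12) under $P$. A uniform unit vector $v\in\mathbb R^m$ satisfies $\Pr[|v_1|>t]\le2e^{-mt^2/2}$ [Bal97, Lemma 2.2]. Hence $\pi\le2d^{-2\tau}$. We reject if
$$N>\binom d2\pi+d^{1-\tau+\epsilon/4}.$$
Under $P$ the events (12) are pairwise independent, by rotational invariance. So the rejection probability under $P$ is at most $d^{-\epsilon/2}$.

*Its power.* Fix $S$ satisfying (a)–(c). The tuples of columns belonging to different components are independent, and each tuple is invariant under rotations of $\mathbb R^m$. So a pair from two different components satisfies (12) with probability $\pi$. Two such events are independent unless they involve the same two components.

The number of these events that occur therefore has mean at least $(\binom d2-dK)\pi$ and variance at most $d^2K^2\pi$. With probability $1-o(1)$, it is at least $\binom d2\pi-d^{1-\tau+\epsilon/4}$.

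Now take a component $\{i,j\}$ as in (c). The corresponding columns of $SU_k$ are unit vectors with inner product $\sigma/k$ for a sign $\sigma$. Hence
$$\sigma\langle y_i,y_j\rangle/|y_i|=|y_i|/k+\sqrt{1-k^{-2}}\,g,\qquad g\sim N(0,1).$$
Both $|y_i|$ and $|y_j|$ lie in $(1\pm m^{-1/4})\sqrt m$, except with probability $Ce^{-c\sqrt d}$. On that event, by (11), the inequality (12) holds whenever $g\ge(2\sqrt\tau-2\sqrt\nu+o(1))\sqrt{\ln d}$. So (12) has probability at least $d^{-2(\sqrt\tau-\sqrt\nu)^2-o(1)}$.

These events are independent across components. In both ranges of $\nu$,
$$2-\beta(\nu)-2(\sqrt\tau-\sqrt\nu)^2=1-\tau.$$
So with probability $1-o(1)$, at least $d^{1-\tau+\epsilon/2-o(1)}$ of them occur. Adding the two counts, the test rejects with probability $1-o(1)$. ∎

## A Deferred Proofs

### A.1 Proofs of Claims 5, 6 and 7

**Proof of Claim 5.** Let $\xi_{ab}$ be the product of the signs of $a$ and $b$ if they collide, and zero otherwise. The variables $\xi_{ab}$ with $a<b$ are centered and uncorrelated, with variance $1/B$. Moreover,
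$$M-V=\sum_{a<b}\xi_{ab}(v_av_b^T+v_bv_a^T).$$
Thus $\operatorname{Var}\operatorname{tr}(HM)=\frac4B\sum_{a<b}(v_a^THv_b)^2\le\frac2B\operatorname{tr}(HVHV)$. If $V=I$, then (2) gives
$$\mathbf E(M-I)^2=\frac1B\sum_{a<b}(v_av_b^T+v_bv_a^T)^2\preceq\frac{2d}BI.\qquad∎$$

**Proof of Claim 6.** The matrix $\Sigma=(I+D)^{-1}+(I+D')^{-1}-I$ is positive definite, and $(I+D)\Sigma(I+D')=I-DD'$. Gaussian integration gives part 1.

For part 2, write $Y=Z(I+D)^{1/2}$ with $Z\sim P$. Then $\ln L_D=\frac12\operatorname{tr}(ZDZ^T)-\frac m2\ln\det(I+D)$, which has the stated mean and variance.

For part 3, note that $t-\ln(1+t)$ and $-t-\ln(1-t)$ are both increasing on $[0,1)$, and their sum is $-\ln(1-t^2)$. ∎

**Proof of Claim 7.** Reject $Y$ if some entry of $Y^TY/m-I$ has modulus at least $1/(2k)$. By Bernstein's inequality for sub-exponential variables, this has probability at most $2d^2e^{-cm/k^2}$ under $P$.

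The matrix $kM$ has integer entries. Suppose $M\neq I$.

- If some $M_{ii}\ne1$, then $|M_{ii}-1|\ge\max\{1/k,M_{ii}/(2k)\}$. The corresponding entry of $Y^TY/m$ has variance $2M_{ii}^2/m$.
- Otherwise the diagonal is all ones, and some $|M_{ij}|\ge1/k$ with $i\ne j$. The corresponding entry has variance at most $2/m$.

In both cases, Chebyshev's inequality shows that the test rejects with probability at least $1-32k^2/m$. Given $M=I$, the law of $Y$ is $P$. This proves the first inequality.

A collision occurs with probability at least $1-e^{-kd(kd-1)/(2B)}$. Fix bucket choices that contain a collision. Some entry of $M-I$ is then a nonzero multilinear polynomial of degree two in the signs. Choose a monomial with nonzero coefficient and fix all other signs. The polynomial cannot vanish at all four remaining assignments, which proves the second inequality. ∎

### A.2 Proof of Lemma 13

Write $z=v+iy$ with $0\le v\le2$, and put $g_j=(1+5\eta)h_j$. A Gaussian density with complex variance $\zeta$, where $\operatorname{Re}\zeta>0$, has absolute integral $(|\zeta|/\operatorname{Re}\zeta)^{1/2}$. Taking the product over the eigenvalues $\mu$ of $\pm D_j$,
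$$\|L_{\pm zD_j}\|_1=\prod_\mu\Big(1+\frac{y^2\mu^2}{(1+v\mu)^2}\Big)^{m/4}\le e^{g_jy^2/2}.$$
Use this bound when $|z|^2h_j>1/4$. Otherwise use the second assertion of Lemma 12 with $\gamma=1/2$. In both cases,
$$\|f_j(z)\|_1\le C|z|^2h_je^{g_jy^2/2}.\tag{13}$$
Taking $z=1$ proves the first assertion. The assertion for $p=2$ is Lemma 12 with $z=1$ and $\gamma=5\eta$.

Now let $1<p<2$, and define
$$\varphi_j(z)=T^{1-z}\exp\big((g_j+\eta\ln T)(z^2-z)/2\big).$$
Then $\varphi_j(1)=1$, and
$$|\varphi_j(z)|=T^{1-v+\eta(v^2-v-y^2)/2}\,e^{g_j(v^2-v-y^2)/2}.$$
For fixed $Y$, the function $f_j(z)$ is analytic and bounded on the strip $0\le v\le2$. Cauchy's formula therefore gives
$$\sum_Jf_j=\frac1{2\pi i}\left(\int_{v=p}-\int_{v=p/2}\right)\frac{\Psi(z)}{z-1}\,dz,\qquad\Psi(z)=\sum_J\varphi_j(z)f_j(z).$$
We bound $\Psi$ on three parts of the contour.

- On $v=p$, (13) gives
$$\|\Psi(z)\|_1\le C|z|^2mQ\,T^{1-p+\eta-\eta y^2/2}.$$
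- On $v=p/2$ with $y^2\le4/\eta$, we have $|z|^2\|D_j\|_F^2\le5\eta$, so Lemma 12 applies with $\gamma=5\eta$. Since $2v^2-v=p(p-1)/2$, it gives
$$\|\Psi(z)\|_1\le\|\Psi(z)\|_2\le C|z|^2m\sqrt Q\,T^{1-p/2-\eta y^2/2}.$$
- On $v=p/2$ with $y^2>4/\eta$, (13) gives
$$\|\Psi(z)\|_1\le C|z|^2mQ\,T^{1-p/2-\eta y^2/2}\le C|z|^2mQ\,T^{1-p-\eta y^2/4}.$$

On both lines $|z-1|\ge\min\{p-1,1-p/2\}$. Since $T\ge e$, integrating over $y$ proves the lemma. ∎

## References

[Bal97] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

[CFS21] C. Cartis, J. Fiala, Z. Shao. Hashing embeddings of optimal dimension, with applications to linear least squares. arXiv:2105.11815.

[CJ12] T. Cai, T. Jiang. Phase transition in limiting distributions of coherence of high-dimensional random matrices. *J. Multivariate Anal.*, 2012.

[CM13] T. Cai, Z. Ma. Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli*, 2013.

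[CW13] K. Clarkson, D. Woodruff. Low rank approximation and regression in input sparsity time. STOC 2013.

[Der23] M. Dereziński. Algorithmic Gaussianization through sketching: converting data into sub-gaussian random designs. COLT 2023; arXiv:2206.10291.

[DJ04] D. Donoho, J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, 2004.

[DJ15] D. Donoho, J. Jin. Higher criticism for large-scale inference, especially for rare and weak effects. *Statist. Sci.*, 2015; arXiv:1410.4743.

[Hei26] D. Heidary. SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978.

[Ing97] Yu. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.*, 1997.

[KPW16] M. Kapralov, V. Potluru, D. Woodruff. How to fake multiply by a Gaussian matrix. ICML 2016; arXiv:1606.05732.

[LL22] Y. Li, M. Liu. Lower bounds for sparse oblivious subspace embeddings. PODS 2022.

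[LW21] Y. Li, D. Woodruff. The product of Gaussian matrices is close to Gaussian. arXiv:2108.09887.

[NN13] J. Nelson, H. Nguyễn. OSNAP: faster numerical linear algebra algorithms via sparser subspace embeddings. FOCS 2013.
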